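\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Concentration of measure around additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Lipschitz function of many independent variables is close to a constant.
We determine how much closer it is to a sum of functions of $m$ variables
each. If the variables have spectral gap $\lambda_1$, every $1$-Lipschitz
function is within $t$ of such a sum outside a set of probability
$\exp(-(2-o(1))t\sqrt{\lambda_1m})$ as $t\sqrt{\lambda_1m}\to\infty$, in
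every dimension. Moreover, a single unbiased model has root mean square
error at most $(1+o(1))\log K/(2\sqrt{\lambda_1m})$ under all
distributions whose density with respect to the product measure is at most
$K$. For $1\ll\log K\ll m$ this is optimal, including the constant. For
Gaussian variables the best concentration exponent is of order
$t^2+t\sqrt m$. The main upper bound comes from an extension of the
Gromov--Milman inequality, with its sharp constant, to the whole spectrum.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the approximation of a Lipschitz function $f$
of many random variables by \emph{additive models of order $m$},
$$
 g(x)=\sum_{\abs S\leq m}g_S(x_S),\qquad x_S=(x_i)_{i\in S}.
$$
For $m=0$ the model is a constant, and the error is described by
concentration of measure. If, say, the variables are standard Gaussian and
$f$ is $1$-Lipschitz, an error larger than $t$ has probability at most
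$2e^{-t^2/2}$.

Hegland and Pestov \cite{HP} asked whether bounds of this kind improve when
$m$ is allowed to be positive and nothing more is assumed of $f$. They
found functions for which no model of order less than the dimension does
better than a constant, and therefore turned to functions with small mixed
derivatives. Their functions, however, are very close to constants to begin
with, so the behaviour of the worst-case bound was left undecided. They
also treated dependent variables by comparison with a product measure. This
multiplies the mean square error by the supremum $K$ of the
Radon--Nikodym derivative, which is typically exponential in the number of
dependent variables.

The two matters are closely related, and we settle them together. The
concentration bound does improve. For Gaussian variables, and for any other
marginal distribution with a logarithmic Sobolev inequality, the best
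dimension-free bound on the probability of an error larger than $t$ has an
exponent of order
$$
 t^2+t\sqrt m .
$$
So the order of the exponent changes precisely when $m\gg t^2$. There is a
gain before that as well: in the Gaussian case the exponent $t^2/2$ becomes
$t^2$ at $m=1$, and remains $(1+o(1))t^2$ as long as $m\ll t^2$. For
dependent variables, the factor $K$ in the mean square error of a Lipschitz
function can be replaced by $(\frac14+o(1))\log^2K$. For unbiased models of
order $m\gg\log K$ the constant $\frac14$ is exact, whatever the marginal
distribution.

Behind these results is a general inequality (Theorem \ref{main}). For a
symmetric diffusion or jump semigroup, every $1$-Lipschitz function is
within $t$ of a function with spectrum in $[0,\lambda)$, outside a set of
measure $\exp(-(2-o(1))t\sqrt\lambda)$. No curvature or dimension bound is
needed. The approximation is linear and explicit: one averages the heat
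flow over a semicircle of complex times and discards the high frequencies.
Section \ref{basic} fixes the setting, Section \ref{upper} contains the
upper bounds, and the examples of Section \ref{examples} give the lower
bounds.

When $\lambda$ is the spectral gap, the general inequality is that of
Gromov and Milman \cite{GM}, with the sharp constant $2$ in the exponent
(cf.\ \cite{BL}). Higher eigenvalues were related to the measures of
several well-separated sets by Chung, Grigor'yan and Yau \cite{CGY} and by
Gozlan and Herry \cite{GH}; those inequalities do not provide an
approximation to a given function. The known higher order concentration
inequalities \cite{AW,BGS} require bounds on higher derivatives. For
Lipschitz functions, the mean square error $1/(m+1)$ is classical in the
Gaussian case, and Bizeul and Klartag \cite{BK} have recently proved it for
all strongly log-concave measures; see \cite{CGMV} for related work on
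graphical models. By Chebyshev's inequality it gives the probability
$1/((m+1)t^2)$. We replace this by a bound exponentially small in
$t\sqrt m$, for strongly log-concave measures too.

\section{Guiding observations}\label{basic}

\subsection{Rare events and changes of distribution}
Let $(\Omega,\mu)$ be a probability space, with expectation $E$ and norms
$\norm\cdot_p$. For $K\geq1$ put
$$
 \norm h_{(K)}=\sup_{P\leq K\mu}\Big(\int\abs h^2\,dP\Big)^{1/2},
$$
the supremum being over probability measures. This norm is the largest root
mean square of $h$ over all distributions with $dP/d\mu\leq K$. Taking for
$P$ a conditional measure, one sees that it also controls deviations:
\begin{equation}\label{tail}
 \mu\{\abs h>\norm h_{(K)}\}<1/K .
\end{equation}
Since the norm of $L_2(P)$ is at most that of $L_p(P)$,
\begin{equation}\label{holder}
 \norm h_{(K)}\leq K^{1/p}\norm h_p\qquad(p\geq2).
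\end{equation}
Finally, if $\mu\{\abs h>r\}\leq2e^{-r^2/u}$ for all $r>0$, then
integration of the tails gives
\begin{equation}\label{subg}
 \norm h_{(K)}\leq\sqrt{u\log(2eK)},\qquad
 \norm h_p\leq\sqrt{pu}\quad(p\geq2).
\end{equation}
The letter $C$ denotes absolute constants.

\subsection{Our assumptions}\label{assumptions}
We consider a Dirichlet form $\D$ on $L_2(\mu)$ of one of two kinds.

In the \emph{diffusion case}, $\Omega$ is a Riemannian manifold, for
instance an open subset of $\R^n$, the measure $\mu$ has a positive
continuous density, and $\D(f,h)=E\langle\nabla f,\nabla h\rangle$ on
$H^1(\mu)$. We put $\Gamma(f)=\abs{\nabla f}^2$.

In the \emph{jump case}, $M(x,dy)$ is a kernel of bounded total mass such
that $\mu(dx)M(x,dy)$ is symmetric, and
$$
 \Gamma(f)(x)=\frac12\int(f(x)-f(y))^2M(x,dy),\qquad \D(f,f)=E\Gamma(f).
$$
In both cases $L\geq0$ is the self-adjoint operator of the form, and
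$T_z=e^{-zL}$ for $\operatorname{Re}z\geq0$. A real function $f$ in the
domain of $\D$ is called \emph{admissible} if $\Gamma(f)\leq1$ almost
everywhere.

By a \emph{regular marginal} we mean a probability measure $\nu$ with a
positive continuous density on an open interval, and with a positive
spectral gap
$$
 \lambda_1(\nu)=\inf\Big\{\int\xi'^2\,d\nu:\ \xi\in H^1(\nu),\
 \var_\nu\xi=1\Big\}.
$$
The gap is $1$ for the standard Gaussian measure and $\pi^2$ for the
uniform distribution on $(0,1)$.

For a product measure we use the ANOVA decomposition
$L_2(\mu)=\bigoplus_SH_S$, where $H_S$ consists of the functions of $x_S$
with mean zero in each variable of $S$ \cite{ES}. The additive models of
order $m$ with square integrable terms form the space
$L_{2,m}=\bigoplus_{\abs S\leq m}H_S$. The orthogonal projection onto it is
denoted by $\Pi_m$.

For a regular marginal $\nu$, the two quantities we wish to find are
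\begin{align*}
 \alpha_m(t)&=\sup_{n,f}\ \inf_g\ \nu^n\{\abs{f-g}>t\},\\
 e_m(K)&=\sup_{n,f}\ \inf\{\norm{f-g}_{(K)}:\ g\in L_{2,m},\ Eg=Ef\}.
\end{align*}
Here $\mu=\nu^n$, and $f$ is $1$-Lipschitz for the Euclidean distance. In
the first line $g$ is any measurable additive model of order $m$. The
condition $Eg=Ef$ in the second says that the model is unbiased; for $m=0$
it is the usual centring at the mean.

\subsection{How far the heat flow moves a function}
The next estimate is a form of Kuwada's lemma \cite{GKO}. The use of the
logarithmic mean in the jump case follows \cite{Maas}.

\begin{lemma}\label{real}
If $f$ is admissible and $u,r>0$, then
$\mu\{\abs{f-T_uf}>r\}\leq2e^{-r^2/u}$.
\end{lemma}

\begin{proof}
For a probability density $\rho$ in the domain of $\D$, bounded away from
$0$ and $\infty$, one has
$$
 \D(f,\rho)^2\leq E(\rho\,\Gamma(f))\,\D(\rho,\log\rho)
 \leq\D(\rho,\log\rho).
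$$
In the diffusion case this is the Cauchy--Schwarz inequality. In the jump
case one also uses $(a-b)/(\log a-\log b)\leq(a+b)/2$ and the symmetry of
the kernel.

Now let $\rho$ be any density bounded away from $0$ and $\infty$, and put
$\rho_\tau=T_\tau\rho$. The entropy $E(\rho_\tau\log\rho_\tau)$ is
nonnegative and has derivative $-\D(\rho_\tau,\log\rho_\tau)$. Hence
$$
 E((f-T_uf)\rho)=\int_0^u\D(f,\rho_\tau)\,d\tau
 \leq\Big(u\int_0^u\D(\rho_\tau,\log\rho_\tau)\,d\tau\Big)^{1/2}
 \leq\sqrt{uE(\rho\log\rho)}.
$$
If $B=\{f-T_uf>r\}$ has positive measure, take
$\rho=(1-\e)1_B/\mu(B)+\e$ and let $\e\to0$. This gives
$r^2\leq u\log(1/\mu(B))$. The same applies to $-f$.
\end{proof}

Smoothing followed by truncation is a standard way to obtain low order
approximations \cite{KOS}. Let $g=1_{[0,\lambda)}(L)T_sf$. By Lemma
\ref{real}, (\ref{holder}) and (\ref{subg}),
$$
 \norm{f-g}_{(K)}\leq\sqrt{s\log(2eK)}+\sqrt{K/\lambda}\;e^{-s\lambda}.
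$$
With $s=\log K/(2\lambda)$ this is about $\log K/\sqrt{2\lambda}$, which
already has the right order. The exact constant requires a truncation that
works after only half as much time.

\section{Concentration around additive functions}\label{upper}

\subsection{A spectral inequality}

\begin{theorem}\label{main}
For every $\lambda>0$ and $K\geq e$ there is a bounded real function
$\varphi$ on $[0,\infty)$, with $\varphi(0)=1$ and $\varphi=0$ on
$[\lambda,\infty)$, such that for every form as in Subsection
\ref{assumptions} and every admissible $f$,
\begin{equation}\label{mainK}
 \norm{f-\varphi(L)f}_{(K)}\leq
 \frac{\log K+C(\log K)^{4/5}}{2\sqrt\lambda}.
\end{equation}
Consequently, for every $t>0$ there is a function $g$ in the spectral
subspace of $L$ for $[0,\lambda)$ such that $Eg=Ef$ and
\begin{equation}\label{maint}
 \mu\{\abs{f-g}>t\}\leq
 \exp\big(-2t\sqrt\lambda+C(t\sqrt\lambda)^{4/5}\big).
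\end{equation}
\end{theorem}

The constant $2$ cannot be increased. For the density $e^{-\abs x}/2$ on
the line the spectral gap is $\lambda=1/4$, and $f(x)=x$ differs from any
constant by more than $t$ with probability at least $e^{-t}$.

We use the theorem of Liskevich and Perelmuter \cite{LP}: a symmetric
Markov semigroup satisfies
\begin{equation}\label{sector}
 \norm{T_zh}_p\leq\norm h_p\quad\text{whenever }2\leq p<\infty,\quad
 \abs{\arg z}\leq\arccos(1-2/p),
\end{equation}
for all complex $h\in L_p$. (The boundary rays are included by continuity
in $L_2$ and Fatou's lemma.) Complex times have been used before to study
functions of high degree on the discrete cube \cite{MN,EI}. Here the exact
angle in (\ref{sector}) will be essential.

\begin{lemma}\label{complex}
If $f$ is admissible, $s>0$, and $p,z$ are as in (\ref{sector}), then
$$
 \norm{T_zf-T_sf}_p\leq3\sqrt{p\abs{z-s}}.
$$
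\end{lemma}

\begin{proof}
Let $\delta=\abs{z-s}>0$ and $f_\delta=\delta^{-1}\int_0^\delta T_uf\,du$,
so that $Lf_\delta=(f-T_\delta f)/\delta$. Lemma \ref{real} and
(\ref{subg}) give $\norm{f-f_\delta}_p\leq\sqrt{p\delta}$ and
$\norm{Lf_\delta}_p\leq\sqrt{p/\delta}$. Now
$$
 T_zf-T_sf=(T_z-T_s)(f-f_\delta)-\int_s^zT_\zeta Lf_\delta\,d\zeta .
$$
The segment from $s$ to $z$ lies in the sector, so (\ref{sector}) applies
to every term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Replacing $L$ by $L/\lambda$ and $f$ by $\sqrt\lambda f$, we may assume
$\lambda=1$. Put
$$
 I=\log K,\qquad s=\tfrac14(I+3I^{4/5}),
$$
so that $1\leq s\leq I$. For $\abs\theta\leq\pi/2$ let
$$
 w(\theta)=\frac1Z\,e^{2s\cos\theta-i\theta},\qquad
 Z=\int_{-\pi/2}^{\pi/2}e^{2s\cos\theta}\cos\theta\,d\theta .
$$
Then $\int w=1$. Restricting the last integral to
$\abs\theta\leq s^{-1/2}$ shows that $Z\geq e^{2s-1}/\sqrt s$, whence
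\begin{equation}\label{weight}
 \abs{w(\theta)}\leq e\sqrt s\,e^{-2s(1-\cos\theta)}.
\end{equation}
Define
$$
 \Phi(x)=\int_{-\pi/2}^{\pi/2}\exp(-xse^{i\theta})\,w(\theta)\,d\theta,
 \qquad\varphi=\Phi\,1_{[0,1)}.
$$
The function $\Phi$, a relative of the Kaiser--Bessel window of signal
processing, is real and bounded on $[0,\infty)$, and $\Phi(0)=1$. We
estimate the three terms of
$$
 f-\varphi(L)f=(f-T_sf)+(T_sf-\Phi(L)f)+(\Phi-\varphi)(L)f .
$$

For the first term, Lemma \ref{real} and (\ref{subg}) give
\begin{equation}\label{first}
 \norm{f-T_sf}_{(K)}\leq\sqrt{s(I+2)}\leq2s=\tfrac12(I+3I^{4/5}).
\end{equation}

The second term equals $\int(T_sf-T_zf)w(\theta)\,d\theta$, where
$z=se^{i\theta}$. For $\theta\neq0$ we take the largest exponent allowed by
(\ref{sector}), namely $p=2/(1-\cos\theta)$. Since
$1-\cos\theta\geq\theta^2/3$ and $\abs{z-s}\leq s\abs\theta$, Lemma
\ref{complex} and (\ref{holder}) yield
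$$
 \norm{T_sf-T_zf}_{(K)}\leq3\,e^{I(1-\cos\theta)/2}\sqrt{6s/\abs\theta}.
$$
The growth here depends on $\theta$ in exactly the same way as the decay in
(\ref{weight}), and $2s-I/2=\frac32I^{4/5}$. Therefore
\begin{equation}\label{second}
 \norm{T_sf-\Phi(L)f}_{(K)}\leq
 Cs\int_{\R}\abs\theta^{-1/2}e^{-I^{4/5}\theta^2/2}\,d\theta\leq CI^{4/5}.
\end{equation}

For the third term, note that $2s\cos\theta=z+s^2/z$, so that
$$
 Z\Phi(x)=\frac si\int\exp\big(-(x-1)z+s^2/z\big)\frac{dz}{z^2},
$$
the integral being taken along the semicircle. Let $x\geq1$. In the region
$\operatorname{Re}z\geq0$, $\abs z\geq s$, the exponential is holomorphic
and bounded, and on the imaginary axis it has modulus $1$. By Cauchy's
theorem the semicircle may be replaced by the two rays joining $\pm is$ to
$\pm i\infty$. Each contributes at most $s\int_s^\infty y^{-2}dy=1$. Thus
$\abs\Phi\leq2/Z$ on $[1,\infty)$. Also
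$\norm{1_{[1,\infty)}(L)f}_2^2\leq\D(f,f)\leq1$. By (\ref{holder}) with
$p=2$,
\begin{equation}\label{third}
 \norm{(\Phi-\varphi)(L)f}_{(K)}\leq2e\sqrt s\,e^{I/2-2s}\leq2e\sqrt I .
\end{equation}

Adding (\ref{first})--(\ref{third}), we obtain the bound $I/2+C_0I^{4/5}$
with an absolute constant $C_0$. This is (\ref{mainK}).

If $t\geq\frac12+C_0$, choose $I\geq1$ with $I/2+C_0I^{4/5}=t$. Then
$I\geq2t-Ct^{4/5}$, and (\ref{maint}) follows from (\ref{tail}) for
$g=\varphi(L)f$. One has $Eg=Ef$ because $\varphi(0)=1$. For smaller $t$
the right-hand side of (\ref{maint}) is at least $1$ once $C$ is large
enough.
\end{proof}

\subsection{Independent and quasi-independent random variables}

\begin{theorem}\label{product}
Let $\mu=\nu_1\otimes\cdots\otimes\nu_n$ and $m\geq0$. Assume one of the
following.
\begin{enumerate}
\item[(a)] The $\nu_i$ are regular marginals with gaps at least
$\lambda_1$, the function $f$ is $1$-Lipschitz, and
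$\lambda=(m+1)\lambda_1$.
\item[(b)] The $\nu_i$ are arbitrary probability measures, $f\in L_2(\mu)$
satisfies
$$
 \frac12\sum_{i=1}^n\int\big(f(x)-f(x_1,\ldots,y_i,\ldots,x_n)\big)^2
 \,\nu_i(dy_i)\leq v
$$
for almost all $x$, and $\lambda=(m+1)/v$.
\end{enumerate}
Then for every $K\geq e$ there is a model $g\in L_{2,m}$ with $Eg=Ef$ such
that, simultaneously for all probability measures $P\leq K\mu$,
$$
 \int(f-g)^2\,dP\leq\frac{\big(\log K+C(\log K)^{4/5}\big)^2}{4\lambda}.
$$
For every $t>0$ there is an unbiased $g\in L_{2,m}$ satisfying
(\ref{maint}).
\end{theorem}

\begin{proof}
In case (a), $L$ is the sum of the operators of the individual variables.
It leaves each $H_S$ invariant and is at least $\abs S\lambda_1$ there. Its
spectral subspace for $[0,\lambda)$ therefore lies in $L_{2,m}$. In case
(b), let $M$ be $1/v$ times the sum of the kernels that resample one
variable. Then $f$ is admissible and $L=\abs S/v$ on $H_S$, with the same
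consequence. Now apply Theorem \ref{main}.
\end{proof}

If $P$ is the distribution of dependent predictors and $\mu$ is the product
of its marginals, this is the quasi-independent setting of \cite{HP}. The
model $g$ depends on $P$ only through its marginals and the number $K$.

\subsection{Gaussian random variables}
Let $\gamma$ be the standard Gaussian measure, $H$ the entropy relative to
$\gamma$, and $W_2$ the quadratic Wasserstein distance. Fathi \cite{F}
deduced from the Blaschke--Santal\'o inequality that
\begin{equation}\label{fathi}
 W_2(P_+,P_-)^2\leq2H(P_+)+2H(P_-)
\end{equation}
if one of the two measures is centred. It then also holds for two measures
with a common mean, since centring both preserves $W_2$ and does not
increase $H$.

\begin{theorem}\label{double}
For every $1$-Lipschitz $f$ on $\R^n$ and every $t>0$ there is an affine
function $g$ with $\gamma\{\abs{f-g}>t\}\leq2e^{-t^2}$.
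\end{theorem}

\begin{proof}
Let $a=2t$, and for $v\in\R^n$ put
$$
 \Lambda(v)=\log\int e^{af-\langle v,x\rangle}d\gamma
 +\log\int e^{-af+\langle v,x\rangle}d\gamma .
$$
Translating the variable gives
$\Lambda(v)\geq\Lambda(0)+\abs v^2-2a\abs v$, so $\Lambda$ attains its
minimum at some $v$. Let $P_\pm$ be the probability measures proportional
to $e^{\pm(af-\langle v,x\rangle)}\gamma$. The equation
$\nabla\Lambda(v)=0$ says that they have the same mean. With
$W=W_2(P_+,P_-)$, inequality (\ref{fathi}) gives
$$
 \Lambda(v)=a\int f\,d(P_+-P_-)-H(P_+)-H(P_-)\leq aW-W^2/2\leq a^2/2 .
$$
Take $g=\langle v,x\rangle/a+c$, with $c$ chosen to make the two integrals
$\int e^{\pm a(f-g)}d\gamma$ equal. Each is then at most $e^{a^2/4}$, and
Markov's inequality gives the bound $2e^{a^2/4-at}=2e^{-t^2}$.
\end{proof}

\subsection{An extension to log-concave distributions}
A probability measure on $\R^n$ is $\kappa$-strongly log-concave if its
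density is $e^{-V(x)-\kappa\abs x^2/2}$ with $V$ convex, possibly taking
the value $+\infty$. Such a measure may be very far from any product. It
satisfies the Poincar\'e inequality with constant $1/\kappa$, and
$Ee^{a(f-Ef)}\leq e^{a^2/2\kappa}$ for $1$-Lipschitz $f$ \cite{BGL}. By
\cite[Theorem 1.1]{BK} and scaling, the space $\mathcal P_m$ of polynomials
of degree at most $m$ satisfies
\begin{equation}\label{jackson}
 \inf_{q\in\mathcal P_m}E(h-q)^2\leq
 \frac{E\abs{\nabla h}^2}{\kappa(m+1)}\qquad(h\in H^1).
\end{equation}
These polynomials are additive models of order $m$. We iterate
(\ref{jackson}) along Gaussian convolutions, in the framework of
\cite{KP,BK}.

\begin{theorem}\label{logconcave}
Let $\mu$ be $1$-strongly log-concave, $f$ be $1$-Lipschitz, and $K\geq e$.
There is a $g\in\mathcal P_m$ with $Eg=Ef$ and
$$
 \norm{f-g}_{(K)}\leq\frac{10\log K}{\sqrt{m+1}} .
$$
In particular, if $t\sqrt{m+1}\geq10$, then
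$\mu\{\abs{f-g}>t\}\leq e^{-t\sqrt{m+1}/10}$ for some $g\in\mathcal P_m$.
\end{theorem}

\begin{proof}
Put $k=\lceil\log K\rceil$, $\delta=2e/(m+1)$ and $s=k\delta$. Then
\begin{equation}\label{eight}
 \sqrt{2s\log(2eK)}\leq8\log K/\sqrt{m+1}.
\end{equation}
If $s>1$, the constant $g=Ef$ suffices, by (\ref{subg}). So let $s\leq1$.

Write $\phi_u$ for the Gaussian density of covariance $u\,\mathrm{Id}$. By
Pr\'ekopa's theorem $\mu_u=\mu*\phi_u$ is $(1+u)^{-1}$-strongly
log-concave. Let $X$ have law $\mu$, let $Y$ be $X$ plus independent noise
with density $\phi_s$, and put $F(y)=E(f(X)\mid Y=y)$. The law of $X$ given
$Y$ is $s^{-1}$-strongly log-concave. Since
$\nabla F(y)=s^{-1}\operatorname{cov}(f(X),X\mid Y=y)$, its Poincar\'e
inequality gives $\abs{\nabla F}\leq1$.

Let $G=F*\phi_s$. Then $(f-G)(X)=E(f(X)-F(Y)\mid X)$. By Jensen's
inequality, and then conditioning on $Y$,
$$
 Ee^{a(f-G)(X)}\leq Ee^{a(f(X)-F(Y))}\leq e^{a^2s/2}\qquad(a\in\R).
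$$
Hence $\norm{f-G}_{(K)}$ is at most the left-hand side of (\ref{eight}).

Let $d_j$ be the distance from $F*\phi_{j\delta}$ to $\mathcal P_m$ in
$L_2(\mu_{s-j\delta})$, and let $r_j$ be the corresponding residual. By
(\ref{jackson}), $d_0^2\leq2/(m+1)$. Convolution with $\phi_\delta$
preserves $\mathcal P_m$, and Bessel's inequality gives
$\abs{\nabla(r_j*\phi_\delta)}^2\leq(r_j^2*\phi_\delta)/\delta$. Applying
(\ref{jackson}) to $r_j*\phi_\delta$, which is smooth and of polynomial
growth, we get
$$
 d_{j+1}^2\leq\frac{2d_j^2}{(m+1)\delta}=\frac{d_j^2}e\qquad(0\leq j<k).
$$
So the projection $g$ of $G$ onto $\mathcal P_m$ in $L_2(\mu)$ satisfies
$\norm{G-g}_{(K)}^2\leq Kd_k^2\leq2/(m+1)$, and $Eg=EG=Ef$. The first claim
follows by the triangle inequality, and the second by (\ref{tail}).
\end{proof}

\section{Examples}\label{examples}

The first two examples provide lower bounds for an arbitrary regular
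marginal $\nu$ and for $m\geq1$. We then compare these with the upper
bounds.

\subsection{Example 1: the largest of many block averages}
The event that one of many averages is unusually large is almost
uncorrelated with all models of order $m$, provided the typical maximum
exceeds $2\sqrt m$ by a sufficient margin. The calculation is of the kind
used for low-degree likelihood ratios \cite{KWB}. The number $2\sqrt m$
enters through the following lemma.

\begin{lemma}\label{block}
Let $\xi$ be bounded, with mean $0$ and variance $1$ under $\nu$, and let
$X=k^{-1/2}\sum_{j=1}^k\xi(x_j)$. Fix $y>0$ and put $b=2\sqrt m+y$. For all
sufficiently large $k$,
$$
 E(q^21_{\{X>b\}})\leq2e^{-y^2/2}Eq^2\qquad
 \text{for all }q\in L_{2,m}(\nu^k).
$$
\end{lemma}

\begin{proof}
Define $\rho\in(0,1)$ by $\rho^{-2}=1+y/\sqrt m$. Let $U$ be the operator
on $L_2(\nu)$ that fixes constants and multiplies functions of mean zero by
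$\rho$. The positive operator $Ue^{z\xi}U$ depends analytically on the real
parameter $z$. At $z=0$ its spectrum consists of the simple eigenvalue $1$
and the point $\rho^2$. Since $U\xi U1=\rho\xi$, second order perturbation
theory gives
$$
 \norm{Ue^{z\xi}U}=1+z^2\Big(\frac12+\frac{\rho^2}{1-\rho^2}\Big)+O(z^3)
 =1+z^2\Big(\frac12+\frac{\sqrt m}y\Big)+O(z^3).
$$
Write $q=U^{\otimes k}q'$, where $\norm{q'}_2\leq\rho^{-m}\norm q_2$. With
$z=y/\sqrt k$,
$$
 E(q^21_{\{X>b\}})\leq e^{-yb}E(q^2e^{yX})
 \leq e^{-yb}\rho^{-2m}\norm{Ue^{z\xi}U}^k\,Eq^2 .
$$
Here $\rho^{-2m}\leq e^{y\sqrt m}$, the $k$-th power tends to
$e^{y^2/2+y\sqrt m}$, and $yb=y^2+2y\sqrt m$.
\end{proof}

\begin{theorem}\label{sharp}
Let $\nu$ be a regular marginal with spectral gap $\lambda_1$. If
$K\to\infty$ and $\log K=o(m)$, then
$$
 e_m(K)=(1+o(1))\,\frac{\log K}{2\sqrt{\lambda_1m}} .
$$
If $m=o(\log K)$, then $e_m(K)\geq(1-o(1))\sqrt{2\log K/\lambda_1}$.
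\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{product}. For the lower bounds, given
$h>0$, put
$$
 u=\sqrt{8h\sqrt m},\qquad a=2\sqrt m+u,\qquad b=a+h,\qquad
 J=(a+1)h+h^2/2 .
$$
Choose $h$ so that $K=3e^J$. In the first regime
$h=(1+o(1))\log K/(2\sqrt m)$, and in the second
$h=(1+o(1))\sqrt{2\log K}$. In both, $h\sqrt m\to\infty$. It suffices to
show that $e_m(K)\geq(1-o(1))h/\sqrt{\lambda_1}$.

Fix $\kappa>\sqrt{\lambda_1}$, and choose a smooth $\xi$ with compactly
supported derivative, mean $0$, variance $1$ and $\int\xi'^2d\nu<\kappa^2$.
To obtain it, approximate the derivative of an almost extremal function in
$L_2(\nu)$ and use the Poincar\'e inequality.

Let $Q$ be the Gaussian tail function and $N=\lceil1/Q(a)\rceil$, so that
$1\leq NQ(a)\leq2$. Take $N$ disjoint blocks of $k$ variables, with
normalised sums $X_1,\ldots,X_N$ as in Lemma \ref{block}. The number $k$
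will be large in terms of all the other parameters. By the central limit
theorem, $\omega=\mu\{X_1>b\}$ tends to $Q(b)$. Since
$x<-Q'(x)/Q(x)<x+1$ for $x\geq0$, we have $e^{-J}<Q(b)/Q(a)<1$. For large
$k$, therefore, $e^{-J}\leq N\omega\leq2$, and the event
$B=\{\max_iX_i>b\}$ satisfies
\begin{equation}\label{event}
 \mu(B)\geq1-e^{-N\omega}\geq N\omega/3\geq1/K .
\end{equation}

\emph{Models of order $m$ hardly notice $B$.} Let $\chi_i=1_{\{X_i>b\}}$
and $\eta=2e^{-(u+h)^2/2}$. By the choice of $u$,
$$
 \frac\eta{N\omega}\leq2\exp\big((2\sqrt m+1)h-u^2/2\big)
 \leq2e^{-h\sqrt m}.
$$
Lemma \ref{block} and the Cauchy--Schwarz inequality give
$\norm{\Pi_m(\chi_i-\omega)}_2^2\leq\norm{\Pi_m\chi_i}_2^2\leq\omega\eta$.
Expand
$$
 1_B-\mu(B)=-\sum_{\emptyset\neq S\subseteq\{1,\ldots,N\}}
 (1-\omega)^{N-\abs S}\prod_{i\in S}(\omega-\chi_i).
$$
The projections of these terms onto $L_{2,m}$ are orthogonal. The
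projection of a product does not change if each factor is projected first.
As $N\omega\eta\leq1$ for large $h\sqrt m$, it follows that
$$
 \norm{\Pi_m(1_B-\mu(B))}_2^2\leq(1+\omega\eta)^N-1\leq2N\omega\eta
 \leq36\,e^{-h\sqrt m}\mu(B)^2 .
$$
Consequently
\begin{equation}\label{blind}
 \abs{E(g\mid B)-Eg}\leq6e^{-h\sqrt m/2}\norm g_2\qquad(g\in L_{2,m}).
\end{equation}

\emph{A Lipschitz function that does notice $B$.} Let
$R_i=\abs{\nabla X_i}$. This function has Lipschitz constant at most
$\norm{\xi''}_\infty/\sqrt k$, and $\mu\{R_i>\kappa\}\to0$ by the law of
large numbers. Put
$$
 F=\max_iF_i,\qquad
 F_i=\big(\min(X_i-a,h)-k^{1/4}(R_i-\kappa)_+\big)_+ .
$$
Wherever $F_i>0$ we have $R_i\leq\kappa+hk^{-1/4}$. Hence the Lipschitz
constant of $F$ is at most $\kappa+(h+\norm{\xi''}_\infty)k^{-1/4}$. Also
$0\leq F\leq h$. As $k\to\infty$ we have $E(F\mid B)\to h$ and
$$
 \limsup EF\leq N\int_a^bQ(x)\,dx\leq NQ(a)/a\leq1/\sqrt m .
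$$

Let $g\in L_{2,m}$ satisfy $Eg=EF$, and put $\tau=\norm{F-g}_{(K)}$. Then
$\norm g_2\leq\tau+h$. By (\ref{event}) and (\ref{blind}), for large $k$,
$$
 \tau\geq E(F-g\mid B)\geq h-\frac2{\sqrt m}-6e^{-h\sqrt m/2}(\tau+h).
$$
So $\tau\geq(1-o(1))h$, where the error depends only on $h\sqrt m$. Divide
$F$ by its Lipschitz constant, let $k\to\infty$, and then let
$\kappa\to\sqrt{\lambda_1}$.
\end{proof}

\subsection{Example 2: the Voronoi cells of a code}
The second lower bound applies to all additive models. They may be biased,
and arbitrarily large on the exceptional set.

\begin{theorem}\label{code}
For every $\delta\in(0,\frac12)$ there is a constant $C_\delta$ such that,
if $\nu$ has variance $\sigma^2$, then
$$
 \alpha_m(\sigma t)\geq\frac18\exp\Big(-\frac{t^2}{2\delta}
 -C_\delta\,t\sqrt m\Big)\qquad(m\geq1,\ t>0).
$$
\end{theorem}

\begin{proof}
Regard $\{-1,1\}^d$ as a group under coordinatewise multiplication, with
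identity $\one$. By the Gilbert--Varshamov bound there is an
$r=r(\delta)>0$ with the following property. For all large $d$ there is a
subgroup $G$ with $\abs G\geq2^{rd}$, in which every element other than
$\one$ has at least $\delta d$ negative coordinates. Take $d=Am$, where the
integer $A=A(\delta)$ is so large that $\abs G\geq100(eA)^m$.

Let $V$ be the space of restrictions to $G$ of polynomials of degree at
most $m$. Its dimension is at most $(eA)^m\leq\abs G/100$. By the
Sauer--Shelah lemma there are at most $(100e)^{\abs G/100}<e^{\abs G/8}$
different sets $\{q>0\}$ with $q\in V$. A random choice of signs on $G$
agrees with a prescribed one in more than three quarters of the places with
probability at most $e^{-\abs G/8}$. Hence there is a
$\chi:G\to\{-1,1\}$ such that
\begin{equation}\label{signs}
 \#\{c\in G:\ \chi(c)q(c)\leq0\}\geq\abs G/4\qquad\text{for all }q\in V.
\end{equation}

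Consider the open cone
$$
 W=\{y\in\R^d:\ \langle y,\one-c\rangle>0\text{ for all }
 c\in G\setminus\{\one\}\}.
$$
The cones $cW$, $c\in G$, are disjoint and cover $\R^d$ up to a null set,
so $\gamma(W)=1/\abs G$. Define $\psi(y)=\chi(c)\dist(y,\partial(cW))$ for
$y\in cW$, and $\psi=0$ elsewhere. This function is $1$-Lipschitz.

Let $W_t=\{y\in W:\dist(y,\partial W)>t\}$ and $v=t(\delta d)^{-1/2}\one$.
If $c$ has $j\geq\delta d$ negative coordinates, translation by $v$
increases the distance from a point of $W$ to the hyperplane
$(\one-c)^\perp$ by $t\sqrt{j/(\delta d)}\geq t$. Thus $W+v\subseteq W_t$.
Since $W$ is a cone, the Gaussian conditional mean of $\abs y$ on $W$ is at
most $\sqrt d$. As $\abs v=t/\sqrt\delta$, Jensen's inequality gives
\begin{equation}\label{cell}
 \gamma(W_t)\geq\int_We^{-\langle v,y\rangle-\abs v^2/2}\,d\gamma
 \geq\frac1{\abs G}\exp\Big(-\frac{t^2}{2\delta}-t\sqrt{d/\delta}\Big).
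\end{equation}

Now take $2kd$ independent variables $x_{ij},x'_{ij}$ with law $\nu$, and
put
$$
 Y_i=\frac1{\sigma\sqrt{2k}}\sum_{j=1}^k(x_{ij}-x'_{ij})\quad(i\leq d),
 \qquad f=\sigma\psi(Y).
$$
Then $f$ is $1$-Lipschitz. Let $c\in G$ act by exchanging $x_{ij}$ with
$x'_{ij}$, for all $j$, whenever $c_i=-1$. This action preserves the
product measure $\mu$, and $Y(c\cdot x)=cY(x)$.

Let $g$ be an additive model of order $m$. For fixed $x$, each term of
$g(c\cdot x)$ depends on at most $m$ coordinates of $c$, so
$c\mapsto g(c\cdot x)$ belongs to $V$. If $Y(x)\in W_t$, then
$\chi(c)f(c\cdot x)>\sigma t$ for every $c$. By (\ref{signs}), the error
exceeds $\sigma t$ on at least a quarter of the orbit of $x$. The sets
$\{Y\in cW_t\}$ being disjoint,
$$
 \mu\{\abs{f-g}>\sigma t\}\geq\tfrac14\abs G\,\mu\{Y\in W_t\}.
$$
By the central limit theorem $\mu\{Y\in W_t\}\geq\gamma(W_t)/2$ for large
$k$. Now (\ref{cell}) gives the claim, with $C_\delta=\sqrt{A/\delta}$.
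\end{proof}

\subsection{Gaussian space, hypercube and hypersphere}
Suppose that $\nu$ satisfies a logarithmic Sobolev inequality. Then for
some $\kappa>0$, all $n$ and all $1$-Lipschitz $f$,
\begin{equation}\label{herbst}
 \nu^n\{\abs{f-Ef}>t\}\leq2e^{-\kappa t^2/2}.
\end{equation}
For the Gaussian and the uniform distributions one may take
$\kappa=\lambda_1$ \cite{BGL}.

\begin{corollary}
Let $\nu$ be a regular marginal satisfying (\ref{herbst}), and let
$m\geq1$.
\begin{enumerate}
\item[(i)] There are $c_1,c_2,c_3>0$, depending only on $\nu$, such that
whenever $t\sqrt m\geq c_3$,
$$
 c_1(t^2+t\sqrt m)\leq-\log\alpha_m(t)\leq c_2(t^2+t\sqrt m).
$$
\item[(ii)] For the standard Gaussian distribution,
$-\log\alpha_m(t)=(1+o(1))t^2$ as $t^2/m\to\infty$, whereas
$-\log\alpha_0(t)=(1+o(1))t^2/2$ as $t\to\infty$.
\item[(iii)] For the Gaussian and the uniform distributions,
$e_m(K)=(1+o(1))\sqrt{2\log K/\lambda_1}$ when $m=o(\log K)$.
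\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines (\ref{herbst}) with Theorems \ref{product} and
\ref{code}. Part (ii) follows from Theorem \ref{double} and from Theorem
\ref{code} with $\delta\to\frac12$; for $m=0$ use (\ref{herbst}) and
$f(x)=x_1$. Part (iii) follows from (\ref{herbst}), (\ref{subg}) and
Theorem \ref{sharp}.
\end{proof}

Parts (ii) and (iii) together show that the doubling of the Gaussian
exponent depends on allowing a bias.

In \cite{HP} the Euclidean distance on $[0,1]^n$ is divided by $\sqrt n$.
For a function that is $1$-Lipschitz in this distance, the bounds on the
probability of an error larger than $\e$ are
$$
 2\exp(-\pi^2\e^2n/2)\qquad\text{and}\qquad
 \exp\big(-(2\pi-o(1))\,\e\sqrt{n(m+1)}\big),
$$
for a constant and for a model of order $m$ respectively. The second is
much smaller once $m\gg\e^2n$. By part (i), no bound depending only on $m$
and $\e^2n$ has an exponent of larger order than the better of the two.

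The coordinates on the unit sphere $\mathbb S^n$ are dependent, but Theorem
\ref{main} applies directly. The eigenfunctions of the Laplacian with
eigenvalues below $(m+1)(m+n)$ are polynomials of degree at most $m$. So
every $1$-Lipschitz function on $\mathbb S^n$ is within $\e$ of such a
polynomial outside a set of measure
$$
 \exp\big(-(2-o(1))\,\e\sqrt{(m+1)(m+n)}\big).
$$
In both cases $o(1)$ tends to zero as the quantity it multiplies tends to
infinity.

\section{Conclusion}
The Lipschitz condition alone is enough for interactions to improve on
concentration of measure. They contribute a term of order $t\sqrt m$ to the
exponent, and they reduce the cost of a density ratio $K$ to a root mean
square error of $(1+o(1))\log K/(2\sqrt{\lambda_1m})$. This is exact for
unbiased models when $1\ll\log K\ll m$. The model that achieves it depends
on $K$, or on $t$, and is a damped version of the truncated ANOVA
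decomposition.

Three constants are not determined here: the coefficient of $t\sqrt m$ in
$-\log\alpha_m(t)$, where biased models are allowed; the asymptotic value
of $e_m(K)/\sqrt m$ when $\log K$ is proportional to $m$; and the best
constant in Theorem \ref{logconcave}.

\end{document}
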